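# THE LEAST NUMBER OF COMPLICATING VARIABLES IN GENERIC INEQUALITY CONSTRAINED RATIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A rational program can be rewritten as a convex quadratically constrained program with one additional separable reverse convex constraint. The variables squared in that constraint are the complicating variables. We determine how many are needed to represent the feasible set exactly. The result covers bounded, nonconvex, inequality constrained problems that are *stable*, as they are for all data outside a hypersurface.

If second-order cone constraints are admitted, the least number is $\max(\nu,1)$, where $\nu$ is a curvature index defined by nested subspaces at the corners of the feasible set. No semialgebraic decomposition with convex subproblems uses fewer. With convex quadratic constraints only, $\nu+1$ variables suffice and are sometimes necessary. Given $\nu$ and the radius of stability $\rho$, the formulations are computed in time polynomial in the input length and $\log(1/\rho)$. If only the optimum must be preserved, one complicating variable suffices whenever some global minimizer is nondegenerate.

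KEYWORDS Global optimization; Decomposition; Reverse convex; Extended formulation.

## I. INTRODUCTION

Many design problems become convex once a few variables are fixed. Generalized Benders decomposition (Geoffrion, 1972) exploits this by restricting the global search to those complicating variables. Manousiouthakis and Sourlas (1992) showed that every rationally constrained rational programming (RCRP) problem can be given such a structure. Their class (P4) has convex quadratic constraints and a single separable concave one, whose rank is the number of complicating variables. For polynomials of degree $d$ in $n$ variables, their transformation makes every nonconstant monomial of degree below $d$ complicating. This raises the question of how many complicating variables the problem itself requires.

Their number governs the cost of many global methods. Vavasis (1992) showed this for indefinite quadratic programs, and Pirani (2026) gives recent bounds for differences of convex functions. Thach and Konno (1997) introduced an index of nonconvexity for d.c. representations, and Konno, Thach and Tuy (1997) developed algorithms for structures of low rank. To our knowledge, this literature does not determine the minimum over all formulations with auxiliary variables. One difficulty is that the directions of negative curvature turn from point to point. Another is that the constraints interact at corners.

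More is known about convex sets. Helton and Nie (2010) obtained semidefinite representations under positive curvature assumptions. Scheiderer (2025) obtained second-order cone representations of compact convex semialgebraic sets with Nash-smooth, positively curved boundary. In the negative direction, Lubin, Vielma and Zadik (2022) used midpoints of feasible points to obstruct mixed-integer convex representations. Finally, Pardalos and Vavasis (1991) and Matsui (1996) showed that one concave direction can encode many binary choices.

In this paper the minimum is determined for bounded, nonconvex, stable problems with inequality constraints (Theorem 1). The answer is exact when cone constraints are admitted, and exact to within one in the class (P4). Stability is generic (Theorem 2), and the gap of one cannot be removed (Theorem 4). The same construction reduces a bounded problem with a nondegenerate global minimizer to a (P4) problem with one complicating variable and the same optimal value (Theorem 6). For fixed degree, its size is polynomial in the input length and the logarithm of a condition number.

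## II. FORMULATIONS AND THE INDEX

A bounded RCRP problem with positive denominators can be stated as follows, after clearing denominators, moving the objective into a constraint and rescaling:

$$\min_{x\in\mathbb R^n} c^Tx\quad\text{subject to}\quad g_j(x)\le0,\qquad j=1,\dots,k.\tag{P}$$

The constraints with $j\in\mathcal N$ are polynomials of degree at most $d$, where $d\ge2$. The others are affine and confine $x$ to $[-1,1]^n$. Let $S$ be the feasible set and $N$ the number of constraint coefficients, zeros included. For the constructions the data are rational, and $L$ is their bit length with all $N$ coefficients written out.

A *formulation with $r$ complicating variables* is an identity

$$S=\{x:\ (x,y,t,u)\in K,\ \ t\le y_1^2+\dots+y_r^2\ \text{ for some }y,t,u\}.\tag{F}$$

It is *quadratic* if $K$ is given by finitely many linear and convex quadratic inequalities. This is the class (P4). It is *conic* if second-order cone constraints are also allowed.

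More generally, a *convex decomposition with $r$ complicating variables* is a semialgebraic family $(C_y)_{y\in\mathbb R^r}$ of convex sets whose union is $S$. Fixing $y$ in (F) gives one. So does any semialgebraic lifted model that is convex for fixed $y$, however $y$ enters it. For $r\ge1$, additional binary variables give nothing more, since finitely many families can be placed on disjoint open cubes of $\mathbb R^r$.

We say that (LI) holds at $x\in S$ if the active gradients are linearly independent.

**Definition 1.** Let $j_1,\dots,j_m$ be an ordering of the constraints active at $x\in S$, and put

$$T_i=\{w:\nabla g_{j_l}(x)^Tw=0\ \text{ for } l\le i\}.$$

An *$r$-flag* is a chain of subspaces $W_1\supseteq\dots\supseteq W_m$ such that, for each $i$,

$$W_i\subseteq T_i,\qquad \dim W_i\ge n-i-r,\qquad \nabla^2g_{j_i}(x)\succeq0\ \text{ on }W_i.\tag{1}$$

The *index* $\nu$ is the least $r\ge0$ such that an $r$-flag exists for every $x\in S$ and every ordering.

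With one active constraint, (1) counts the negative principal curvatures of the boundary. At corners the nesting matters, as Example 2 shows.

Every $r$-flag with $r\le n$ can be shrunk to the form

$$W_i=\operatorname{span}(e_{i+1},\dots,e_{n-r}),\qquad e_1,\dots,e_{n-r}\ \text{orthonormal}.\tag{2}$$

To see this, put $W_0=\mathbb R^n$ and choose $e_l\in W_{\min(l-1,m)}$ for $l=n-r,\dots,1$, each orthogonal to those already chosen.

**Definition 2.** For $0<\rho\le1$, (P) is *$\rho$-stable* if every problem obtained by changing each of the $N$ coefficients by at most $\rho$ satisfies (LI) at all its feasible points and has index at most $\nu$. It is *stable* if it is $\rho$-stable for some $\rho$.

**Theorem 1.** *Let (P) be $\rho$-stable and let $S$ be nonconvex.*

*(a) Every convex decomposition of $S$ has at least $\max(\nu,1)$ complicating variables.*

*(b) $S$ has a conic formulation with $\max(\nu,1)$ complicating variables.*

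*(c) $S$ has a quadratic formulation with $\nu+1$ complicating variables.*

*Given $\nu$ and $\rho$, the formulations in (b) and (c) can be computed in time polynomial in $L$ and $\log(1/\rho)$.*

Part (a) is proved in Section III, and the rest in Section IV. We first show that the hypothesis is generic and that $\log(1/\rho)$ is usually small.

**Theorem 2.** *There is a real hypersurface of degree $2^{\mathrm{poly}(N)}$ in the coefficient space of (P) such that every problem at maximum-norm distance greater than $\rho$ from it is $\rho$-stable. For coefficients drawn uniformly from any ball of radius $\sigma\le1$, this holds with $\rho=\sigma\eta\,2^{-\mathrm{poly}(N)}$ with probability at least $1-\eta$.*

**Proof.** Fix an ordered active set and $r\le n$. Consider the two statements that (LI) holds, and that a flag (2) exists, at every feasible point with this active set. Each has at most three blocks of quantifiers over polynomially many variables. Quantifier elimination (Basu, Pollack and Roy, 2006, Chapter 14) expresses them by the signs of $2^{\mathrm{poly}(N)}$ polynomials of degree $2^{\mathrm{poly}(N)}$ in the coefficients.

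Multiply the nonzero polynomials obtained from all ordered active sets and all $r$. On each component of the complement of the resulting hypersurface, the index and the validity of (LI) are constant. By Sard's theorem, applied to the constant terms, (LI) fails only on a null set. Hence it holds on every component, which proves the first assertion.

A uniform point of a ball of radius $\sigma$ in $\mathbb R^N$ lies within distance $\varepsilon$ of a hypersurface of degree $D$ with probability $O(ND\varepsilon/\sigma)$ (Basu and Lerario, 2023). The second assertion follows. Q.E.D.

*Remark 1.* Suppose (LI) holds on $S$, and each $x\in S$ has a subspace $W$ of codimension $\nu$ such that every active $g_j$, $j\in\mathcal N$, has positive definite Hessian on $W\cap\nabla g_j(x)^\perp$. By compactness, both properties persist under small perturbations. The spaces $W\cap T_i$ form a $\nu$-flag, so the problem is stable.

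## III. LOWER BOUNDS

We use the standard facts on semialgebraic selection, dimension and generic smoothness (Bochnak, Coste and Roy, 1998).

**Theorem 3.** *Suppose $S$ has a convex decomposition with $r$ complicating variables, and (LI) holds at $x_0\in S$. Then every ordering of the constraints active at $x_0$ has an $r$-flag.*

**Proof.** We approach $x_0$ through points whose slacks have widely separated sizes. Number the active constraints $1,\dots,m$ in the given order, and put $s_i=-g_i$. Complete these functions to local coordinates $s=(s_1,\dots,s_n)$ by affine functions vanishing at $x_0$. For small $\varepsilon$, the coordinate box $U=\{0<s_i<\varepsilon\text{ for all }i\}$ lies in $S$.

*Step 1: Nested subspaces.* Choose a semialgebraic map $\phi:U\to\mathbb R^r$ with $x\in C_{\phi(x)}$. Where $\phi$ is differentiable, define

$$W_i(x)=\ker d\phi(x)\cap\ker ds_1(x)\cap\dots\cap\ker ds_i(x).$$

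These spaces are nested and have dimension at least $n-i-r$. The orthogonal projector $\Pi_i(x)$ onto $W_i(x)$ is a semialgebraic function of $x$.

Fix $\eta\in(0,1)$. Partition the set of projectors into finitely many semialgebraic pieces of diameter at most $\eta$. The boundaries of their preimages have dimension below $n$. So does the set where $\phi$ or some $\Pi_i$ is not $C^1$. Hence there is a nonzero polynomial $p(s)$ such that, on each connected component of $U\cap\{p\ne0\}$, these maps are $C^1$ and each $\Pi_i$ varies by at most $\eta$.

*Step 2: A box inside one component.* Take an integer $R>\max(2,\deg p)$, and put

$$\varepsilon_i=t^{R^{n-i}},\qquad B_t=\{\varepsilon_i\le s_i\le3\varepsilon_i\ \text{ for all }i\}.$$

On $B_t$, the monomial $s^\alpha$ has order $t^{\sum\alpha_iR^{n-i}}$. These exponents are distinct for the monomials of $p$. Thus one monomial dominates for small $t>0$, and $p$ has no zero in $B_t$. Let $x_t$ be the point with $s_i=2\varepsilon_i$ for all $i$.

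*Step 3: A midpoint test.* Let $i\le m$, and let $w\in W_i(x_t)$ be a unit vector. Then $i<n$. Follow the equation $\dot x=\Pi_i(x)w$ from $x_t$. The functions $\phi,s_1,\dots,s_i$ stay constant, and the speed is at most one. The solution therefore stays in $B_t$ for a time $h=\varepsilon_{i+1}/C$, where $C$ bounds the gradients of the coordinates.

Since $|\dot x-w|\le\eta$, the endpoint is $x_t+h\tilde w$ with $|\tilde w-w|\le\eta$. Both endpoints belong to $C_{\phi(x_t)}$, so their midpoint is feasible. Hence

$$-4\varepsilon_i\le g_i(x_t)+g_i(x_t+h\tilde w)-2g_i(x_t+\tfrac h2\tilde w)=\tfrac{h^2}4\big(\tilde w^T\nabla^2g_i(x_0)\tilde w+o(1)\big).$$

As $\varepsilon_i=\varepsilon_{i+1}^R$, the ratio $\varepsilon_i/h^2$ tends to zero. Therefore, uniformly in $w$,

$$w^T\nabla^2g_i(x_0)w\ge-3\eta\|\nabla^2g_i(x_0)\|-o(1).$$

Let $t\to0$ and then $\eta\to0$, each time along a subsequence on which the subspaces converge. The limits are nested and satisfy (1). Q.E.D.

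Theorem 1(a) follows, because a nonconvex set also requires $r\ge1$.

The class (P4) is subject to a second obstruction, which is algebraic.

**Theorem 4.** *For $r\ge1$, the constraints*

$$x^3-|z|^2\le b,\qquad x\in[1,2],\quad z\in[0,1]^r,\quad b\in[-r,9]\tag{3}$$

*define, after rescaling, a stable problem of index $r$. Every quadratic formulation of its feasible set has at least $r+1$ complicating variables.*

**Proof.** The curved boundary has $r$ negative principal curvatures, and Remark 1 applies with $W=\{dz=0\}$. This gives the first assertion.

Suppose there is a quadratic formulation with $r$ complicating variables. Let $\Sigma$ be the part of the hypersurface $b=x^3-|z|^2$ over $(1,2)\times(0,1)^r$. It has dimension $r+1$, so some $C_y$ meets it in an infinite set. Write $C_y=\pi(Q)$, where $\pi$ is a coordinate projection and

$$Q=\{\xi:\ q_j(\xi)=\xi^TA_j\xi+b_j^T\xi+c_j\le0\ \text{ for all }j\},\qquad A_j\succeq0.$$

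For $p\in C_y\cap\Sigma$, let $J(p)$ index the $q_j$ that vanish on the whole fibre $Q\cap\pi^{-1}(p)$. By averaging, this fibre contains a point $\xi_p$ where all other $q_j$ are negative. Choose $J$ so that the semialgebraic set $E=\{p:J(p)=J\}$ is infinite. Put

$$\Lambda=\{h:\ \pi h=0,\ A_jh=0,\ b_j^Th=0\ \text{ for }j\in J\}.$$

Let $Z$ be the real algebraic set of those $\xi\in\Lambda^\perp$ for which $q_j(\xi)=0$ for all $j\in J$ and $\pi\xi=(x,z,b)$ satisfies $b=x^3-|z|^2$.

Take $p=(x_0,z_0,b_0)\in E$ and $\xi\in Z$. A short initial part of the segment from $\xi_p$ to $\xi$ lies in $Q$, so its projection satisfies (3). Differentiating the nonlinear constraint along it gives

$$(x-x_0)^2(x+2x_0)-|z-z_0|^2\ge0.\tag{4}$$

If $x=x_0$, then (4) forces $\pi\xi=p$. The short segment then lies in the fibre, and each $q_j$ with $j\in J$ vanishes on it. Since $A_j\succeq0$, this implies $\xi-\xi_p\in\Lambda$. Thus $Z$ has exactly one point with $x=x_0$, namely the orthogonal projection of $\xi_p$ onto $\Lambda^\perp$.

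In particular, distinct points of $E$ have distinct $x_0$, so these values contain an interval $I$. The part of $Z$ over $I$ has dimension one. Its complex Zariski closure $Z'$ is a curve defined over $\mathbb R$, whose real points lie in $Z$. For all but finitely many $x$, the number of points of $Z'$ over $x$ is the same. This number is odd, because over $I$ exactly one point is real and the others occur in conjugate pairs. Hence $Z'$ has a real point with $x<-4$, which contradicts (4). Q.E.D.

If $x^3$ is replaced by $x^2$ in (3), the index is still $r$, and $y=z$ gives a quadratic formulation. So for every $\nu\ge1$, both $\nu$ and $\nu+1$ occur as the minimum in the class (P4).

## IV. CONSTRUCTION OF THE FORMULATIONS

We cover $S$ by exponentially many small pieces, each with its own concave directions. Lemma 1 deals with the higher order terms within a piece. Lemma 2 joins the pieces at polynomial cost. Throughout, $M=2^{\mathrm{poly}(L)}$ exceeds $n$, $k$, and the norms of the $g_j$ and their first three derivatives on $[-2,2]^n$.

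**Lemma 1.** *For $D\ge2$ there is a system in variables $v\in\mathbb R^n$, $\tau$, $m_\alpha$ $(1\le|\alpha|\le D)$ and auxiliary variables, all confined to $[-1,1]$, with two properties.*

*(i) Every $v$ with $|v|\le1$ extends to a solution with $\tau=|v|^2$ and $m_\alpha=v^\alpha$.*

*(ii) Every solution satisfies $|v|^2\le\tau\le1$ and $|m_\alpha-v^\alpha|\le\Gamma(\tau-|v|^2)$, where $\Gamma=2^{\mathrm{poly}(n,D)}$.*

*The system has size polynomial in $\binom{n+D}D$. It can be chosen to consist of convex quadratic constraints together with either (a) second-order cone constraints, or (b) the single equation $\tau=1-s^2$ with $s\in[0,1]$.*

**Proof.** (a) A *pair* is a couple of variables $(a,A)$ with $a^2\le A\le1$. Its *defect* is $\eta_a=A-a^2$. For two pairs, the convex constraints

$$(a\pm b)^2\le A+B\pm2z\tag{5}$$

are equivalent to $|z-ab|\le(\eta_a+\eta_b)/2$.

From $(a,A)$ we obtain a pair $(A,U)$ by adding a variable $w$ and requiring

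$$\begin{pmatrix}1-A&a-w\\a-w&A-U\end{pmatrix}\succeq0,\qquad (A\pm4a)^2\le U\pm8w+16A.\tag{6}$$

The matrix is a localizing matrix in the sense of Lasserre (2001). Being of order two, it gives a second-order cone constraint. The values $(A,w,U)=(a^2,a^3,a^4)$ satisfy (6).

Put $\zeta=U-A^2$ and $e=w-aA$. The quadratic constraints give $|e|\le\zeta/8+2\eta_a$. Evaluating the matrix on $(-a,1)$ gives $\zeta\le\eta_a+2|e|$. Hence $\zeta\le7\eta_a$.

To multiply the pairs $(a,A)$ and $(b,B)$, obtain $z$ from (5). Form $(A,U)$ and $(B,V)$ by (6), and apply (5) to them to obtain $Z$. Require that $(z,Z)$ be a pair. Then

$$Z-z^2\le|Z-AB|+(AB-a^2b^2)+|a^2b^2-z^2|\le6(\eta_a+\eta_b).$$

Start with pairs $(v_i,V_i)$ and $\tau=\sum V_i$. Obtain each monomial by multiplying an earlier one by some $v_i$. The exact values satisfy every constraint. By induction, both the defect and the error in degree $l$ are at most $12^{l-1}(\tau-|v|^2)$.

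(b) Put $V=(v,s)$. Use variables $m_\alpha$ for all monomials in $V$ of degrees $1$ to $D$, with $m_{e_i}=V_i$. Let $H_l=\sum_{|\alpha|=l}\binom l\alpha m_\alpha^2$. Require $H_l\le1$ for all $l$, and

$$\pm2(m_{\alpha+e_i}-V_im_\alpha)+H_1+H_l\le2\qquad(|\alpha|=l<D).\tag{7}$$

These constraints are convex, since $H_1+H_l$ contains $V_i^2+m_\alpha^2$. If $|V|=1$, the exact monomials give $H_l=1$ and satisfy (7). This proves (i).

For (ii), put $\eta_l=1-H_l$ and $\varepsilon_l=\max_{|\alpha|=l}|m_\alpha-V^\alpha|$. Then $\eta_1=\tau-|v|^2$ and $\varepsilon_1=0$. The multinomial theorem and (7) give

$$\eta_l\le l\eta_1+2(n+1)^l\varepsilon_l,\qquad \varepsilon_{l+1}\le\varepsilon_l+(\eta_1+\eta_l)/2.$$

The bound follows by induction. Q.E.D.

The next lemma adapts the binary encodings of Pardalos and Vavasis (1991) and Matsui (1996), so that one variable carries a real number as well as the bits. It also uses the standard linear descriptions of circuits (Valiant, 1982) and products (McCormick, 1976).

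**Lemma 2.** *Let $K$ be a convex set of vectors $\xi$ with entries in $[-1,1]$. Suppose the entries include $x$ and $y_i,t_i$ for $i=1,\dots,r$, where $r\ge1$, and that $y_i\ge0$ and $t_i\ge y_i^2$ on $K$. Let a Boolean circuit map each $\beta\in\{0,1\}^q$ to an integer system $A_\beta\xi\le a_\beta$. Then*

$$\bigcup_\beta\{x:\ \xi\in K,\ A_\beta\xi\le a_\beta,\ t_i=y_i^2\text{ for all }i\}$$

*has a formulation with $r$ complicating variables. Its convex part adds to $K$ only linear constraints, of size polynomial in that of the circuit.*

**Proof.** Put $u_0=y_1$ and $w_0=t_1$. For $l=1,\dots,q$, require $0\le\beta_l\le1$ and

$$u_l=\frac{3\beta_l+u_{l-1}}4,\qquad w_l=\frac{9\beta_l+6z_l+w_{l-1}}{16},\qquad z_l\ge\max(0,\beta_l+u_{l-1}-1).$$

Then $u_l\in[0,1]$ and $z_l\ge\beta_l(\beta_l+u_{l-1}-1)$. Consequently

$$16(w_l-u_l^2)\ge3\beta_l(1-\beta_l)+(w_{l-1}-u_{l-1}^2).$$

Impose the single reverse convex constraint

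$$w_q+t_2+\dots+t_r\le u_q^2+y_2^2+\dots+y_r^2.$$

It forces $\beta$ to be binary and $t_i=y_i^2$ for all $i$. Conversely, any such values satisfy the new constraints with $z_l=\beta_lu_{l-1}$.

On binary inputs, negation is linear. A conjunction $e=a\wedge b$ is described exactly by $\max(0,a+b-1)\le e\le\min(a,b)$. Thus linear constraints produce all the bits of $A_\beta$ and $a_\beta$. The product $w=b\xi_i$ of a bit and an entry of $\xi$ is described by $|w|\le b$ and $|w-\xi_i|\le1-b$. In these products, $A_\beta\xi\le a_\beta$ is a fixed linear system. Q.E.D.

Call $x\in S$ *$(r,\theta)$-good* if the following holds. For every list $j_1,\dots,j_m$ of distinct constraints with $g_{j_i}(x)\ge-\theta$, there is an $r\times n$ matrix $Y$ with entries in $[-1,1]$ such that

$$\nabla^2g_{j_i}(x)+\theta^{-1}\Big(Y^TY+\sum_{l\le i}\nabla g_{j_l}(x)\nabla g_{j_l}(x)^T\Big)\succeq\theta I\qquad\text{whenever }j_i\in\mathcal N.\tag{8}$$

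**Theorem 5.** *Given any problem (P), an integer $0\le r\le n$ and $\theta=2^{-p}\le1$, one can compute in time polynomial in $L$ and $p$ a conic formulation with $\max(r,1)$ complicating variables and a quadratic formulation with $r+1$. Each represents a subset of $S$ that contains all $(r,\theta)$-good points.*

**Proof.** For a list $j_1,\dots,j_m$, define

$$G_i=g_{j_i}+\frac1{2\theta}\sum_{l\le i}g_{j_l}^2\ \ge\ g_{j_i}.$$

This is the convexification of Hestenes (1969), except that each constraint receives only its own square and those of its predecessors.

Let $M'=2^{\mathrm{poly}(L,p)}$ bound the sum of the absolute Taylor coefficients of any $G_i$ at any point of the cube. Take $\Gamma$ from Lemma 1 with $D=2d$, and put $\omega=\theta^2/(8M^2)$. Choose $\delta=2^{-\mathrm{poly}(L,p)}$ so that

- $2M\delta\le\omega$ and $4\delta M'\Gamma\le\theta$;
- moving $x$ and each entry of $Y$ by at most $\delta$ changes $\nabla^2G_i(x)+\theta^{-1}Y^TY$ by at most $\theta/4$ in norm.

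*Step 1: The pieces.* A string $\beta$ of polynomial length encodes a list, a point $\bar x\in[-1,1]^n$ on the grid of mesh $\delta/n$, and a matrix $Y$ with entries in $[-1,1]$ on the grid of mesh $\delta$. Accept $\beta$ if $g_j(\bar x)\le-M\delta$ for every unlisted $j\in\mathcal N$, and

$$A_i:=\nabla^2G_i(\bar x)+\theta^{-1}Y^TY-\tfrac\theta2I\succeq0\qquad\text{whenever }j_i\in\mathcal N.$$

Rejected strings receive the system $0\le-1$.

For an accepted string, impose the affine constraints of (P), the system of Lemma 1, and $x=\bar x+\delta v$. For each $j_i\in\mathcal N$, impose

$$G_i(\bar x)+\delta\nabla G_i(\bar x)^Tv+\frac{\delta^2}2\Big(v^TA_iv+\frac\theta2\tau-\frac{|Yv|^2}\theta\Big)+\delta^3\sum_{|\alpha|\ge3}\gamma_{i\alpha}m_\alpha\le0.\tag{9}$$

Here $\delta^3\gamma_{i\alpha}$ is the coefficient of $v^\alpha$ in $G_i(\bar x+\delta v)$, so $\sum_\alpha|\gamma_{i\alpha}|\le M'$.

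*Step 2: Each piece lies in $S$.* By Lemma 1, the left side of (9) exceeds $G_i(x)$ by at least

$$\delta^2(\theta/4-\delta M'\Gamma)(\tau-|v|^2)\ge0.$$

Hence $g_{j_i}(x)\le0$. The unlisted nonlinear constraints hold because $|x-\bar x|\le\delta$.

*Step 3: Each good point lies in a piece.* Let $x$ be good. List the constraints with slack at most $\omega$ in order of increasing slack. If $s$ is the slack of $j_i$, then

$$G_i(x)\le-s+ks^2/(2\theta)\le0.$$

The matrix $\nabla^2G_i(x)+\theta^{-1}Y^TY$ differs from the left side of (8) by $\theta^{-1}\sum_{l\le i}g_{j_l}\nabla^2g_{j_l}$, which has norm at most $\theta/8$. Rounding $x$ and $Y$ to their grids therefore gives an accepted string with $|x-\bar x|\le\delta$. With the exact values from Lemma 1(i), inequality (9) reads $G_i(x)\le0$.

*Step 4: Joining the pieces.* Put $y_l=((Yv)_l+n)/(2n)\in[0,1]$. If $t_l=y_l^2$, then $|Yv|^2$ is an affine function of $y$ and $t$. In the quadratic case, also put $y_{r+1}=s$ and $\tau=1-t_{r+1}$. In the conic case with $r=0$, use a dummy pair $y_1=t_1=0$.

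Rational symmetric elimination writes $v^TA_iv=\sum_{l=1}^nd_{il}(\ell_{il}^Tv)^2$ with $d_{il}\ge0$ and $|\ell_{il}|\le1$. Replace this form in (9) by $\sum_l d_{il}f_{il}$, where $e_{il}=\ell_{il}^Tv$ and $e_{il}^2\le f_{il}\le1$.

Now only linear constraints depend on $\beta$. They can be computed from $\beta$ in polynomial time, since $\binom{n+2d}{2d}\le\binom{n+d}d^2$. After clearing denominators and padding to a common size, they are the output of a polynomial size Boolean circuit. Lemma 2 completes the construction. Q.E.D.

**Lemma 3.** *If (P) is $\rho$-stable, then every point of $S$ is $(\nu,2^{-p})$-good, where $p$ is a fixed polynomial in $L$ and $\log(1/\rho)$.*

**Proof.** Put $\rho'=\rho/(4n)$. Take $\theta\le\rho/2$, a point $x\in S$ and a list as in (8). Write $a_i=\nabla g_{j_i}(x)$ and $Q_i=\nabla^2g_{j_i}(x)$.

Shift the listed constraints so that they are active at $x$. Either of the following further changes stays within the radius of stability.

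First, add $e^T(\,\cdot-x)$ with $|e|\le\rho'$ to one constraint. By (LI), each $a_i$ has distance at least $\rho'$ from the span of its predecessors.

Second, subtract $\rho'|\cdot-x|^2$ from each constraint in $\mathcal N$, and extend the list to an ordering of all active constraints. This gives a flag of the form (2) with $r=\nu$ and $Q_i\succeq2\rho'I$ on $W_i$ whenever $j_i\in\mathcal N$.

Let $u_1,\dots,u_m$ be the Gram–Schmidt orthonormalization of the $a_i$, and put $\kappa=\rho'/(3M)$. For $l\le\min(m,n-\nu)$, set $e'_l=e_l\pm\kappa u_l$, with the sign chosen so that $|a_l^Te'_l|\ge\kappa\rho'$. For the other indices set $e'_l=e_l$. We still have $a_i^Te'_l=0$ for $l>i$.

Let $E_i=\operatorname{span}(e'_{i+1},\dots,e'_{n-\nu})$. A unit combination of the $e_l$ has moved by at most $\kappa$. Hence $\dim E_0=n-\nu$, and $Q_i\succeq(\rho'/4)I$ on $E_i$ whenever $j_i\in\mathcal N$.

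Let the rows of $Y$ be an orthonormal basis of $E_0^\perp$. Write an arbitrary vector as $h=\sum_l c_le'_l+Y^TYh$. Multiplying by $a_1,\dots,a_i$ gives a triangular system for the $c_l$ with $l\le i$, whose diagonal entries have size at least $\kappa\rho'$. Therefore

$$\operatorname{dist}(h,E_i)^2\le\Delta\Big(|Yh|^2+\sum_{l\le i}(a_l^Th)^2\Big),\qquad\Delta=(M/\rho')^{O(n)}.$$

Decompose $h=e+f$ with $e\in E_i$ and $f\perp E_i$. Then

$$h^TQ_ih\ge\frac{\rho'}4|e|^2-2M|e||f|-M|f|^2\ge\frac{\rho'}8|h|^2-\frac{10M^2}{\rho'}|f|^2.$$

Thus (8) holds for $\theta\le\rho'/(10M^2\Delta)$. Q.E.D.

Theorem 5 and Lemma 3 prove parts (b) and (c) of Theorem 1.

Theorem 1 concerns the whole feasible set. If only the optimum must be preserved, the number of complicating variables can be bounded by the degeneracy of one minimizer. Here we also allow polynomial equations $h_l(x)=0$ of degree at most $d$. Consider the square Fritz John system $F(z)=0$ in $z=(x,s,\lambda_0,\lambda,\mu)$:

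$$\begin{gathered}\lambda_0c+\sum_j\lambda_j\nabla g_j+\sum_l\mu_l\nabla h_l=0,\qquad \lambda_0^2+|\lambda|^2+|\mu|^2=1,\\ g_j+s_j^2=0,\qquad\lambda_js_j=0,\qquad h_l=0.\end{gathered}$$

Every real solution has a feasible $x$, and every global minimizer extends to a real solution. Call a minimizer *nondegenerate* if it satisfies (LI), strict complementarity and the second order sufficient condition.

**Theorem 6.** *Fix $d$. Suppose a global minimizer extends to a solution $z^*$ at which $DF$ has at most $r$ singular values below $2^{-p}$. Given $r$ and $p$, one can compute in time polynomial in $L$ and $p$ a (P4) problem with at most $r+1$ complicating variables and exactly the same optimal value. Each of its optimal solutions projects to a global minimizer. If the minimizer is nondegenerate, then $DF(z^*)$ is invertible, and one complicating variable suffices once $2^p\ge\|DF(z^*)^{-1}\|$.*

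**Proof.** All real solutions lie in the cube of radius $M$. Apply Theorem 5 to the constraints $|z'_i|\le1$ and $|F(Mz')|^2\le0$, whose length is polynomial for fixed $d$.

At $z^*/M$, the Hessian of the last constraint is $2M^2DF^TDF$. Take for the rows of $Y$ the right singular vectors of the $r$ smallest singular values. Then (8) holds with $\theta=4^{-p}$. The represented set therefore contains $z^*/M$, and each of its points gives a feasible $x$. Minimizing $c^Tx$ over it proves the first two assertions.

Now let the minimizer be nondegenerate, so that $\lambda_0\ne0$, and consider a vector in the kernel of $DF$. Strict complementarity gives $ds_j=0$ for active $j$ and $d\lambda_j=0$ for inactive $j$. The component $dx$ is orthogonal to all active gradients, and hence to $c$. Multiplying the linearized stationarity equation by $dx$ and using the second order condition gives $dx=0$. Then $ds=0$. By (LI), the variation of the multipliers is proportional to $(\lambda_0,\lambda,\mu)$, and the normalization makes it zero. Q.E.D.

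## V. EXAMPLES

### 1. A Turning Direction of Nonconvexity

For $n\ge3$, consider in $[-4,4]^n$ the constraint

$$(|x|^2+3)^2-16(x_1^2+x_2^2)\le0.$$

It describes the tube of radius one around a circle of radius two. The boundary has $n-2$ principal curvatures equal to one. The remaining one is negative on the inner side, in a direction that turns around the circle. By Remark 1 the problem is stable, with $\nu=1$.

The transformation of Manousiouthakis and Sourlas, applied as stated, uses $\binom{n+3}3-1$ complicating variables. The evident difference of convex functions uses two. Theorem 1 gives a conic formulation with one.

### 2. The Faces Cannot Be Treated Separately

For $x=(u_1,u_2,s_1,s_2,s_3)\in[-1,1]^5$, take

$$g_1=|x|^2+4u_1u_2-s_1,\quad g_2=|x|^2+4u_1s_3-s_2,\quad g_3=|x|^2-101u_2^2-s_3.$$

Seven faces meet at the origin. On the tangent space of each, the Hessians of its defining constraints are all positive definite on a common hyperplane. The hyperplane is $u_2=0$ if $g_3$ is among these constraints, and $u_1=0$ otherwise. Each face thus suggests that one complicating variable is enough near the origin.

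Suppose the ordering $(1,2,3)$ had a $1$-flag. Use the coordinates $(u_1,u_2,s_3)$ on $T_2$. Then $W_3$ contains a vector $(1,a,0)$ with $|a|\le0.1$. The space $W_2$ contains this vector and a unit vector $(0,w_2,w_3)$. The Hessians of $g_1$ and $g_2$ are positive semidefinite on $W_2$, so the Cauchy–Schwarz inequality gives

$$(a+2)^2w_2^2\le1+4a+a^2,\qquad(aw_2+2w_3)^2\le1+a^2.$$

Hence $|w_2|<0.7$ and $|w_3|<0.6$, which is impossible for a unit vector. By Theorem 3, at least two complicating variables are needed, even near the origin.

### 3. Stability Cannot Be Omitted

Let $h=x_1^3-x_2^3$, and consider

$$h(x)\le b_1,\qquad-h(x)\le b_2,\qquad x\in[1,2]^2,\quad b\in[-8,8]^2.$$

Condition (LI) holds everywhere. At each point, the quadratic form $\nabla^2h$ vanishes on a line. The product of that line with the $b$-plane gives a $1$-flag for every ordering, so $\nu\le1$.

However, $S\cap\{b_1+b_2=0\}$ is a copy of the graph of $h$, which contains segments only over $x_1=x_2$. A convex subset of $S$ therefore contains at most one point of the rest of this surface. Every convex decomposition has at least two complicating variables.

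## VI. CONCLUSIONS

For bounded, nonconvex, stable problems with inequality constraints, the least number of complicating variables is determined by first and second derivatives at the boundary. One separable reverse convex constraint attains the minimum over all semialgebraic convex decompositions when cone constraints are admitted. In the class (P4) it comes within one of that minimum, and this is best possible. When only the optimum matters, a nondegenerate minimizer allows a single complicating variable.

These are theorems on exact representation. They give no efficient way to compute $\nu$, and the size bounds depend on the conditioning. The first complicating variable carries a combinatorial search in its binary digits, so no running time bound for Benders decomposition is claimed. It remains open whether every rational program, however degenerate, reduces in polynomial time to a (P4) problem with one complicating variable and the same optimal value.

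## REFERENCES

Basu, S., and Lerario, A., "Hausdorff Approximations and Volume of Tubes of Singular Algebraic Sets", *Math. Ann.*, **387**, 79–109 (2023).

Basu, S., Pollack, R., and Roy, M.-F., "Algorithms in Real Algebraic Geometry", 2nd ed., Springer, 2006.

Bochnak, J., Coste, M., and Roy, M.-F., "Real Algebraic Geometry", Springer, 1998.

Geoffrion, A.M., "Generalized Benders Decomposition", *JOTA*, **10**, 237–260 (1972).

Helton, J.W., and Nie, J., "Semidefinite Representation of Convex Sets", *Math. Prog.*, **122**, 21–64 (2010).

Hestenes, M.R., "Multiplier and Gradient Methods", *JOTA*, **4**, 303–320 (1969).

Konno, H., Thach, P.T., and Tuy, H., "Optimization on Low Rank Nonconvex Structures", Kluwer, 1997.

Lasserre, J.B., "Global Optimization with Polynomials and the Problem of Moments", *SIAM J. Optim.*, **11**, 796–817 (2001).

Lubin, M., Vielma, J.P., and Zadik, I., "Mixed-Integer Convex Representability", *Math. Oper. Res.*, **47**, 720–749 (2022).

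Manousiouthakis, V., and Sourlas, D., "A Global Optimization Approach to Rationally Constrained Rational Programming", *Chem. Eng. Comm.*, **115**, 127–147 (1992).

Matsui, T., "NP-Hardness of Linear Multiplicative Programming and Related Problems", *J. Global Optim.*, **9**, 113–119 (1996).

McCormick, G.P., "Computability of Global Solutions to Factorable Nonconvex Programs: Part I", *Math. Prog.*, **10**, 147–175 (1976).

Pardalos, P.M., and Vavasis, S.A., "Quadratic Programming with One Negative Eigenvalue Is NP-Hard", *J. Global Optim.*, **1**, 15–22 (1991).

Pirani, F.M., "DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity", arXiv:2609.28319 (2026).

Scheiderer, C., "Smooth Hyperbolicity Cones Are Second-Order Cone Representable", arXiv:2509.17121 (2025).

Thach, P.T., and Konno, H., "On the Degree and Separability of Nonconvexity and Applications to Optimization Problems", *Math. Prog.*, **77**, 23–47 (1997).

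Valiant, L.G., "Reducibility by Algebraic Projections", *Enseign. Math.*, **28**, 253–268 (1982).

Vavasis, S.A., "Approximation Algorithms for Indefinite Quadratic Programming", *Math. Prog.*, **57**, 279–311 (1992).
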